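# Hardness Results for the Dual DFA Problem on Uniformly Random Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the dual DFA problem the target concept is a string, and an example is a deterministic finite automaton (DFA), labeled by whether it accepts that string. Cohen proved this problem cryptographically hard for specially constructed automata over three letters. He asked whether it stays hard when the accepting states are chosen at random. We show that it stays hard over two letters when the *entire automaton* is chosen uniformly at random. If factoring Blum integers is hard, no polynomial-time algorithm predicts strings of length at most $n^3$ with error $n^{-2}$ from uniformly random $n$-state DFAs. For uniformly random permutation automata we rule out any constant advantage over guessing. This second result needs only $\omega(\log T/\log\log T)$ states for targets of length $T$, which is optimal. Both results carry over to determinate Prolog clauses and to the description logic CoreClassic.

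**Keywords:** computational learning theory, random automata, average-case hardness, inductive logic programming

## 1. Introduction

Many learning problems have examples that are graphs rather than feature vectors. Cohen (1998) isolated a particularly simple problem of this kind, the *dual DFA problem*. The concept is a string, which traces one path through an example automaton and tests whether the last state is accepting. His main theorem says that, over an alphabet of at least three letters, such concepts are not polynomially predictable under cryptographic assumptions. The hard examples are leveled automata of logarithmic width, each built to evaluate formulae on one assignment.

The hard examples can be made narrower. Barrington's (1989) theorem gives constant width. Cohen also reduced DNF to the case of width three, and DNF is now known to be hard to learn under several assumptions (Daniely & Shalev-Shwartz, 2016; Daniely & Vardi, 2021; Vardi, 2026). In all of these reductions an adversary designs the transitions and the accepting states of every example. Cohen closed his paper by asking what happens if the adversary keeps control of the transitions but the states are labeled at random.

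There are reasons to expect randomness to help. In the primal problem, typical automata can be learned from random walks (Freund et al., 1993), and random automata from labeled random words (Cheng, 2026). In a setting closer to ours, Chapuy and Perarnau (2026) show that two fixed non-isomorphic words can be told apart by the maps they induce on large random automata. On the negative side, Wang et al. (2025) give statistical query lower bounds for a related problem on compositions of random and hidden permutations. We know of no earlier representation-independent hardness result for the dual problem on uniformly random automata.

We answer Cohen's question by showing that the problem is hard even when the adversary has no control over the examples at all.

- The dual DFA problem over two letters is not polynomially predictable under the uniform distribution on all $n$-state DFAs (Theorem 1). Two letters are necessary, since there are only $T+1$ unary strings of length at most $T$.
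- Under the uniform distribution on permutation DFAs, no constant advantage over guessing is possible, even with only $\omega(\log T/\log\log T)$ states (Theorem 2). With $O(\log T/\log\log T)$ states the problem is easy. The leveled automata in the earlier reductions have more states than the target has letters.

We assume that there are pseudorandom functions of logarithmic depth. This follows from the hardness of factoring Blum integers, which is one of Cohen's three alternative assumptions, and from several other standard assumptions.

The main difficulty is the following. It is not hard to find a noticeable fraction of automata on which a string evaluates a pseudorandom function. But the learner also sees all the other automata. On these the evaluation goes wrong, and the way it goes wrong might reveal the key. We construct strings whose behavior on *every* automaton the learner is likely to see is determined by a few values of the function.

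Section 2 gives definitions, and Sections 3 and 4 prove the two theorems. Section 5 draws consequences for first-order representations, and Section 6 concludes.

## 2. Preliminaries

Let $\Sigma=\{a,b\}$. An $n$-state DFA has state set $[n]=\{1,\dots,n\}$, start state $1$, transition maps $\alpha,\beta:[n]\to[n]$ for the two letters, and a set of accepting states. Maps and words act on the right. The *rank* of a word $w$ is the size of its image $\operatorname{im}w$. As in Cohen (1998), $\mathcal S^{\rm DFA}$ is the language in which a string denotes the set of DFAs accepting it.

In the distribution $\mathcal U_n$, the maps $\alpha,\beta$ and the accepting set are independent and uniform. The distribution $\mathcal P_n$ is the same, except that $\alpha,\beta$ are uniform permutations. Our results extend to any larger fixed alphabet, since random transitions for unused letters can be added to each example.

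A *predictor* is given $n$, a length bound $T$, independent labeled examples, and an independent test example, whose label it must guess. It *has error* $\epsilon$ if, for all large values of the parameters and every target of length at most $T$, it guesses wrongly with probability at most $\epsilon$. A polynomial prediction algorithm in the sense of Pitt and Warmuth (1990) gives a predictor with error $\epsilon$ and running time polynomial in $n$, $T$ and $1/\epsilon$.

Circuits have binary AND gates, NOT gates and constants.

**ASSUMPTION 1** *There are an integer $c\ge1$ and a keyed family $F_\kappa:\{0,1\}^\lambda\to\{0,1\}$ with two properties. Each $F_\kappa$ has a circuit of depth at most $c\log_2\lambda$. For a random key $\kappa$, no probabilistic polynomial-time oracle algorithm distinguishes $F_\kappa$ from a uniformly random function with non-negligible advantage.*

Assumption 1 holds if factoring Blum integers is hard (Naor & Reingold, 2004). It also follows from each of the learning with errors, learning parity with noise, and computational Diffie–Hellman assumptions (Ding, Jain & Komargodski, 2026).

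Throughout, $p\ge127$ is a fixed prime, and
$$r=2p-1,\qquad R=\lfloor r^2/10\rfloor .$$
Implied constants may depend on $p$, and $n$ is large in terms of $p$. In the alternating group $A_r$ put
$$\sigma=(1\ 2\cdots p),\qquad \tau=(p\ \ p{+}1\cdots r),\qquad \gamma=(1\ 2\cdots r).$$
We write $x^z=z^{-1}xz$ and $[x,z]=x^{-1}x^z$.

We use some classical facts, for which see Dixon and Mortimer (1996). If the supports of two permutations share exactly one point, their commutator is a 3-cycle. A primitive group containing a 3-cycle contains the alternating group. It follows that $\sigma,\tau$ generate $A_r$. The group $A_r$ is simple, and each proper subgroup of index less than $\binom r2$ is a point stabilizer (their Theorem 5.2A). For $n>6$, every automorphism of $A_n$ or $S_n$ is conjugation by an element of $S_n$. Finally, every element of $A_r$ is a commutator in $A_r$ (Ore, 1951).

## 3. Hardness of the dual DFA problem for random automata

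Our principal result is the following.

**THEOREM 1** *Under Assumption 1, no polynomial-time predictor has error $n^{-2}$ for targets in $\{a,b\}^*$ of length at most $n^3$ when examples are drawn from $\mathcal U_n$. In particular, $\mathcal S^{\rm DFA}$ is not polynomially predictable under the uniform distribution.*

The proof has three parts. Lemmas 1–3 translate a circuit into a word whose action on any set of at most $R$ states depends on only a few values of the circuit. Lemma 4 gives a word that almost always shrinks a random automaton to at most $R$ states. Lemma 5 shows that, with noticeable probability, the remaining states feed a random input to the circuit.

### 3.1. Evaluating a circuit on an arbitrary small automaton

Let $V$ be a finite permutation group and $\pi:V\to A_r$ a surjective homomorphism. An orbit $O$ of $V$ is *$\pi$-fibered* if there is a map $\phi:O\to[r]$ with $\phi(qv)=\phi(q)\pi(v)$ for all $q\in O$ and $v\in V$. A subgroup acts *naturally* on a set if the set is a disjoint union of copies of $[r]$, on each of which every element $v$ of the subgroup acts as $\pi(v)$.

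**LEMMA 1** *Suppose that every orbit of $V$ has at most $R$ points.*

*(a) Let $L=((p-1)!)^2$. If $\pi(s)=\sigma$ and $\pi(t)=\tau$, then $\pi(s^L)=\sigma$, $\pi(t^L)=\tau$, and $\langle s^L,t^L\rangle$ acts naturally on every $\pi$-fibered orbit.*

*(b) Some subgroup $A\le V$ is mapped isomorphically onto $A_r$ by $\pi$ and acts naturally on the set of points that it moves.*

*(c) For any such $A$ and any $x\in A$, there is $\hat x\in V$ that agrees with $x$ on the $\pi$-fibered orbits and fixes all other points.*

**Proof:** (a) Wilson's theorem gives $L\equiv1\pmod p$, and hence the first two claims. In a fibered orbit, all fibers of $\phi$ have the same size $k\le R/r<p$, so $k!$ divides $L$. Thus $s^L$ is the identity on each fiber over a fixed point of $\sigma$. Since $s^p$ preserves every fiber, $(s^L)^p$ is the identity on the orbit. The same statements hold for $t$ and $\tau$.

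Number the points of the fiber over $p$ from $1$ to $k$. Carry this numbering to the fibers over $1,\dots,p-1$ by powers of $s^L$, and to those over $p+1,\dots,r$ by powers of $t^L$. Both elements preserve the numbering. The points with a given number therefore form a copy of $[r]$.

(b) Choose $A$ minimal subject to $\pi(A)=A_r$. If $A$ moves $q$, then by minimality the stabilizer $A_q$ has a proper image in $A_r$. This image has index at most $R<\binom r2$, so it fixes a point $i$. Setting $\phi(qx)=i\pi(x)$ shows that the $A$-orbit of $q$ is fibered. Now apply (a) to the group $A$. By minimality, $\langle s^L,t^L\rangle=A$. Hence $A$ acts naturally on the points it moves, which also shows that $\pi$ is injective on $A$.

(c) Let $D$ be the normal subgroup that fixes all non-fibered orbits pointwise. We first show that $\pi(D)=A_r$. This is a special case of Babai's (2016) unaffected stabilizers theorem, and it has a short direct proof here.

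Let $O$ be a non-fibered orbit and $q\in O$. The group $\pi(V_q)$ has index at most $R$ and fixes no point, so it equals $A_r$. Hence $\ker\pi$ is transitive on $O$. Choose $x,x'\in A$ whose images are non-commuting 3-cycles. Each moves at most $3|O|/r$ points of $O$. For uniform $z\in\ker\pi$, the expected number of points of $O$ moved by both $x^z$ and $x'$ is therefore at most $9|O|/r^2<1$. For some $z$, then, $[x^z,x']$ fixes $O$ pointwise, although its image $[\pi(x),\pi(x')]$ is nontrivial. By simplicity, the pointwise stabilizer of $O$ maps onto $A_r$.

If two normal subgroups map onto $A_r$, so does their commutator subgroup, and hence so does their intersection. This proves $\pi(D)=A_r$.

Take $s\in A$ over $\sigma$ and $t\in D$ over $\tau$. Then $s^L=s$, so by (a) the group $H=\langle s,t^L\rangle$ acts naturally on every fibered orbit. The image of $H\cap D$ is normal in $A_r$ and contains $\tau$. Hence some $\hat s\in H\cap D$ has image $\sigma$. It agrees with $s$ on the fibered orbits and fixes everything else. The elements $x\in A$ for which $\hat x$ exists form a normal subgroup of $A$. This subgroup contains $s$, so it is all of $A$. ■

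We now combine Lemma 1 with Barrington's construction. We work in a product of groups, one for each possible substitution, a device familiar from the study of word maps (e.g., Lubotzky, 2014).

Let $y_1,\dots,y_m$ be letters, with $m\ge3$. Our circuits have one variable $\xi_{j,g}$ for each $3\le j\le m$ and $g\in A_r$. An action of the letters by permutations of a set $Q$ is *standard* if $[r]\subseteq Q$ and $y_1,y_2$ act as $\sigma,\tau$, fixing all other points.

**LEMMA 2** *For every circuit $\Phi$ of depth $\Delta$ there is a word $W_\Phi\in\{y_1,\dots,y_m\}^*$ of length $O(4^\Delta)$ with the following property. Suppose that the letters permute a finite set $Q$, and that all orbits of each group $\langle y_1,y_2,y_j\rangle$ have at most $R$ points. Then $W_\Phi$ acts as*
$$\gamma_1^{\Phi(\xi^1)}\cdots\gamma_k^{\Phi(\xi^k)}$$
*for some $k\ge0$. The disjoint $r$-cycles $\gamma_i$ and the inputs $\xi^i$ do not depend on $\Phi$, and can be computed from the action in polynomial time.*

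*If the action is standard, then $k=1$, $\gamma_1=\gamma$, and $\xi^1_{j,g}=1$ exactly when $y_j$ agrees with $g$ on $[r]$.*

**Proof:** Take one copy of $[R]$ for each triple in $S_R^3$. Let $v_1,v_2,v_3$ act on each copy by its triple, and put $V=\langle v_1,v_2,v_3\rangle$. For $g\in A_r$, restriction to $[r]$ in the copy for $(\sigma,\tau,g)$ gives a surjection $\pi_g:V\to A_r$. These surjections all agree on $\langle v_1,v_2\rangle$. Apply Lemma 1(b) to that subgroup to obtain $A$. For $x\in A$, let $\hat x_g\in V$ be the element given by Lemma 1(c) for $\pi_g$.

Fix a word in $v_1,v_2$ for each $x$, and a word in $v_1,v_2,v_3$ for each $\hat x_g$. No inverses are needed, since $V$ is finite. These words depend only on $p$.

Each orbit of $\langle y_1,y_2,y_j\rangle$, viewed as a set with three permutations, is isomorphic to an orbit of $V$. The words $x(y_1,y_2)$ therefore define an action of $A$ on $Q$ whose nontrivial orbits $O_1,\dots,O_k$ are copies of $[r]$. Put $\xi^i_{j,g}=1$ if the orbit of $\langle y_1,y_2,y_j\rangle$ containing $O_i$ is $\pi_g$-fibered, and $\xi^i_{j,g}=0$ otherwise. This bit can be read from a table of constant size. The word $\hat x_g(y_1,y_2,y_j)$ acts on $O_i$ as $x^{\xi^i_{j,g}}$, and it fixes every point outside the $O_i$.

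For each $x\in A$, there is a product of at most $4^\Delta$ factors, each of the form $x'$ or $(x')^{\xi_{j,g}}$ with $x'\in A$, that equals $x^{\Phi(\xi)}$ for all $\xi$. This follows by induction on depth. For negation use $x^{\neg\Phi}=x\,(x^{-1})^\Phi$. For conjunction write $x=[x_1,x_2]$ and use $x^{\Phi_1\wedge\Phi_2}=[x_1^{\Phi_1},x_2^{\Phi_2}]$. Take $x$ to be the element of $A$ over $\gamma$, let $\gamma_i$ be its action on $O_i$, and replace each factor by its word. The result is $W_\Phi$.

In a standard action, the only nontrivial $A$-orbit is $[r]$. A fibered orbit contains no point fixed by both $y_1$ and $y_2$, so it must equal $[r]$. Its map $\phi$ commutes with $A_r$ and is therefore the identity. Thus the orbit containing $[r]$ is $\pi_g$-fibered exactly when $y_j$ agrees with $g$ on $[r]$. ■

A standard argument about finite semigroups removes the restriction to permutations.

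**LEMMA 3** *For every circuit $\Phi$ of depth $\Delta$ there is a word $W'_\Phi$ of length $O(m^{R^3}4^\Delta)$ with the following property. If the letters act by arbitrary maps on a set $Q$ of at most $R$ points, then the action of $W'_\Phi$ can be computed in time polynomial in $m$ from the maps and at most $R$ values of $\Phi$. The points of evaluation depend only on the maps. If the maps are permutations, $W'_\Phi$ acts as $W_\Phi$ does.*

**Proof:** Let $\rho$ be the least rank of any word. A set of more than $\rho$ points contains two that some word merges. A shortest word merging them repeats no pair of points, so it has length at most $R^2$. Merging repeatedly gives a word of rank $\rho$ and length at most $R^3$. Hence the concatenation $z$ of all words of length $R^3$ has rank $\rho$, whatever the maps are.

The word $\iota=z^{R!}$ also has rank $\rho$, and it fixes its image $I$ pointwise. Each $y_j\iota$ maps $I$ into $I$. It does so injectively, because $\iota y_j\iota$ has rank at least $\rho$. Put
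$$W'_\Phi=\iota\,W_\Phi(y_1\iota,\dots,y_m\iota)$$
and apply Lemma 2 on $I$. If the letters are permutations, $\iota$ is the identity. ■

### 3.2. Shrinking a random automaton

Let
$$m=\Big\lfloor\frac{\ln n}{4r}\Big\rfloor,\qquad \rho_j=n^{0.51^{\,j+1}},$$
and fix $J\ge1$ with $0.51^{J+1}\le1/(200r)$. Put $\ell_j=\lceil\rho_{j-1}\rceil$ for $1\le j\le J$, and $\ell_j=1$ for $J<j\le m$. Define
$$w_0=a^{rn},\qquad w_j=w_{j-1}\,(b^jw_{j-1})^{\ell_j},\qquad w=w_m .$$
Since $|w_j|+m\le(\ell_j+1)(|w_{j-1}|+m)$, we have $|w|=O(n\cdot n^{0.51/0.49}\cdot2^m)\le n^{2.1}$.

Nested powers of this kind are due to Nicaud (2014), who used three levels of them to synchronize random automata. The first step of the next proof extends one of his estimates. We need many more levels, because the failure probability must be an arbitrarily small power of $n$.

**LEMMA 4** *Under $\mathcal U_n$, the rank of $w$ exceeds $R$ with probability at most $n^{-r/30000}$.*

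**Proof:** Call a self-map of a finite set *$\mu$-random* if its values are independent with law $\mu$. We use two facts, valid for every $\mu$.

(F1) Suppose the set has at most $\rho$ points, where $\rho=n^{\Omega(1)}$. Except with probability $\exp(-n^{\Omega(1)})$, there are at most $\rho^{0.505}$ cyclic points, and every forward orbit has at most $\rho^{0.505}$ points.

Indeed, by Maclaurin's inequality, $t$ samples from $\mu$ are distinct with probability at most $\exp(-t(t-1)/(2\rho))$. That probability equals the expected number of $t$-sets permuted by the map. It also bounds the probability that a given forward orbit has more than $t$ points. A union bound gives (F1).

(F2) On a set of exactly $\rho\ge2$ points, the image has more than $0.8\rho$ points with probability at most $\exp(-\rho/200)$.

Here the expected size of the image is at most $\rho(1-(1-1/\rho)^\rho)\le3\rho/4$, by concavity. Changing one value changes the size by at most one, so the bounded differences inequality applies.

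Let $h_j$ be the map induced by $w_j$, and $Z_j$ its image. Define $f_j:Z_{j-1}\to Z_{j-1}$ by $qf_j=q\beta^jh_{j-1}$. Then $h_j=h_{j-1}f_j^{\ell_j}$, so $Z_j\subseteq Z_{j-1}$. If $\ell_j\ge|Z_{j-1}|$, then $Z_j$ is the set of cyclic points of $f_j$. Put $k=\lfloor R/20\rfloor$.

*The first stage.* The set $Z_0$ consists of the cyclic points of $\alpha$. Given $\alpha$, the map $f_1$ is $\mu$-random, where $\mu(z)=|h_0^{-1}(z)|/n$. By (F1), $|Z_0|\le\rho_0$ and $|Z_1|\le\rho_1$ except with probability $\exp(-n^{\Omega(1)})$.

Fix $\alpha$ with $|Z_0|\le\rho_0$. We bound the probability that $f_1$ permutes some $t$-set containing $k$ points $q$ with $q\beta\in Z_0$. Choose the $k$ images of those points under $f_1$, the other $t-k$ members of the set, and the permutation. Since $h_0$ permutes $Z_0$, the event "$q\beta\in Z_0$ and $qf_1=z$" has probability exactly $1/n$. The probability in question is thus at most
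$$\Big(\frac{\rho_0}{n}\Big)^k\,t!\sum_{|C|=t-k}\ \prod_{z\in C}\mu(z)\ \le\ \Big(\frac{\rho_0}{n}\Big)^k\frac{t!}{(t-k)!}\ \le\ \Big(\frac{t\rho_0}{n}\Big)^k .$$
Sum over $t\le\rho_1$. Except with further probability $n^{1-0.22k}$, fewer than $k$ points $q\in Z_1$ have $q\beta\in Z_0$. We now fix $\alpha$ and $\beta|_{Z_0}$ with all these properties. The states $q\beta$ for $q\in Z_1$ are distinct, because $f_1$ is injective on $Z_1$.

*Exposing the later stages.* Place a token on each $q\in Z_1$, whose position at time $j$ is $q\beta^j$. Initially, call the token *spoiled* if $q\beta\in Z_0$. At stage $j=2,\dots,m$, do the following.

1. Draw independent uniform states $X_{q,j}$ for all $q\in Z_1$.
2. For each unspoiled token $q$, let $X_{q,j}$ be the value of $\beta$ at its current position $q\beta^{j-1}$.
3. Advance the spoiled tokens, exposing further values of $\beta$ if necessary.
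4. Declare $q$ spoiled from now on if $X_{q,j}$ lies in $Z_0$, was occupied by a token at a time before $j$, or equals $X_{q',j}$ for some $q'<q$.

By induction, the unspoiled tokens begin each stage at distinct states where $\beta$ is unexposed. The procedure therefore gives $\beta$ its correct conditional law. Each draw spoils its token with conditional probability at most $(\rho_0+(m+1)\rho_1)/n\le2n^{-0.49}$. The probability that $k$ or more draws do so is at most $(2m\rho_1n^{-0.49})^k\le n^{-0.22k}$. Outside this event, at most $2k\le R/10$ tokens are ever spoiled.

The history before stage $j$ determines $h_{j-1}$. Given that history, the map $f_j^*:q\mapsto X_{q,j}h_{j-1}$ on $Z_{j-1}$ is $\mu$-random for some $\mu$. It agrees with $f_j$ except at spoiled tokens.

*Stages $2,\dots,J$.* Each cycle of $f_j$ is either a cycle of $f_j^*$, or is covered by the $f_j^*$-orbits of the points $qf_j$ with $q$ spoiled. By (F1) and induction,
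$$|Z_j|\le(2k+1)\rho_{j-1}^{0.505}\le\rho_j$$
for all $j\le J$, except with further probability $\exp(-n^{\Omega(1)})$.

*Stages $J+1,\dots,m$.* Say that stage $j$ *fails* if $|Z_{j-1}|>R$ and $|\operatorname{im}f_j^*|>0.8|Z_{j-1}|$. By (F2), this has conditional probability at most $\exp(-R/200)$. If $|Z_{j-1}|>R$ and the stage does not fail, then
$$|Z_j|\le0.8|Z_{j-1}|+R/10\le0.9|Z_{j-1}|.$$
This can happen at most $10\ln\rho_J\le m/4$ times. Hence $|Z_m|>R$ requires at least $m/2$ failures, which has probability at most
$$2^m\exp(-Rm/400)\le\exp(-Rm/500)\le n^{-r/27500}.$$
Here we used $R\ge6400$, $R\ge r^2/11$ and $m\ge(\ln n)/(5r)$. The other exceptional probabilities are much smaller, and the lemma follows. ■

From now on in this section, $y_j$ stands for the word $b^jw^{R!}$. In every DFA, this word maps $\operatorname{im}w$ into itself.

**LEMMA 5** *There is an event $E$, depending only on $\alpha$ and $\beta$ and of probability at least $n^{-3/2}$, on which $w$ has rank $r$ and the following holds. When $\operatorname{im}w$ is identified with $[r]$ in increasing order, $y_1,\dots,y_m$ act on it as $\sigma,\tau,g_3,\dots,g_m$. Conditioned on $E$, the tuple $(g_3,\dots,g_m)$ is uniform on $A_r^{m-2}$.*

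**Proof:** Write $(x)_t=x(x-1)\cdots(x-t+1)$ and $N=n-r+1$. Consider the maps $\alpha$ that consist of one $r$-cycle, with all other states in a single tree rooted at a vertex of the cycle. By Cayley's formula there are $(n)_rN^{N-2}$ of them, which is a fraction $\Theta(1/n)$ of all maps. For such a map, $h_0=\alpha^{rn}$ fixes the cycle $Z_0$ pointwise. Two vertices of the tree have the same image under $h_0$ exactly when their depths are congruent modulo $r$.

We claim that for almost all these maps, each $n_z=|h_0^{-1}(z)|$ with $z\in Z_0$ is at least $2n/(3r)$. Fix the cycle, the root, and two other vertices of the tree. The subtree spanned by the root and these two vertices has three legs. Let $t_0,t_1,t_2$ be their lengths, with $t_0$ for the leg ending at the root. At most one length is zero.

If the lengths sum to $t$, there are $(N-3)_{t-2}$ ways to label the subtree and $(t+1)N^{N-t-2}$ ways to complete it to a tree. So, given $t$, all admissible triples of lengths are equally likely, and each fixed $t$ has probability $o(1)$. The difference $t_1-t_2$ of the two depths is therefore asymptotically uniform modulo $r$. It follows that $\mathbb E\sum_z(n_z/n)^2=1/r+o(1)$. Equivalently, $\mathbb E\sum_z(n_z/n-1/r)^2=o(1)$, and Markov's inequality proves the claim.

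Fix a map $\alpha$ as in the claim, and any $g_1,\dots,g_m\in A_r$. Consider the event that the states $z\beta^j$, for $z\in Z_0$ and $0\le j\le m$, are all distinct, and that $z\beta^jh_0=zg_j$ for $j\ge1$. Each fiber of $h_0$ contains one point of $Z_0$ and must receive exactly $m$ further states from these paths. The probability of the event is thus
$$n^{-rm}\prod_{z\in Z_0}(n_z-1)_m\ \ge\ (2r)^{-rm},$$
and it does not depend on the $g_j$.

Let $E$ be the union of these disjoint events over all such $\alpha$ and all tuples with $g_1=\sigma$ and $g_2=\tau$. The stated uniformity follows. Since $r!/2\ge(r/e)^r$,
$$\Pr[E]\ge\Omega(1/n)\,(r!/2)^{m-2}(2r)^{-rm}=\Omega\big(n^{-1}(2e)^{-rm}\big)=\Omega(n^{-1.43}).$$

Finally, $w$ consists of $w_0$ followed by words $b^jw_0$ with $j\le m$. On $E$, each of these permutes $Z_0$. Hence $w$ acts as $h_0$ followed by a permutation of $Z_0$, and $w^{R!}$ acts as $h_0$. So $\operatorname{im}w=Z_0$, and $y_j$ acts there as $g_j$. ■

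### 3.3. The reduction

**Proof of Theorem 1:** Suppose a predictor has error $n^{-2}$ and runs in time $n^d$. Choose $p$ so large that
$$r/30000\ge d+1\qquad\text{and}\qquad \tfrac14\ln(r/e)\ge d+1 .$$
The second condition gives $|A_r|^{m-2}=\Omega(n^{d+1})$.

Put $n=\lambda^{4c}$. There are $O(\log n)\le\lambda$ variables $\xi_{j,g}$. Let $\Phi_\kappa$ be $F_\kappa$ applied to these variables, padded with zeros. Its depth $\Delta$ satisfies $4^\Delta\le\sqrt n$. The target is
$$s_\kappa=w\;W'_{\Phi_\kappa}(y_1,\dots,y_m)\in\{a,b\}^* .$$
Its length is at most $n^{2.6}(\log n)^{O(1)}\le n^3$.

Consider the following polynomial-time distinguisher. It draws $n^d$ training automata and one test automaton from $\mathcal U_n$. If $w$ has rank greater than $R$ in any of them, it outputs $0$. Otherwise it computes every label by applying Lemma 3 to $Q=\operatorname{im}w$, asking its oracle for the required circuit values. It then runs the predictor for at most $n^d$ steps, using a fixed guess if none is returned. It outputs $1$ if the guess differs from the test label.

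If the oracle is $F_\kappa$, the computed labels are exactly those of $s_\kappa$. The output is then $1$ with probability at most $n^{-2}$.

Now suppose the oracle is a random function. By Lemma 4, with probability $1-o(1)$ no training automaton stops the distinguisher. Fix such training automata. They determine at most $Rn^d$ queries.

With probability at least $n^{-3/2}$, the test automaton lies in $E$. The letters then act in the standard way, so the final state is either $1w$ or the different state $(1w)\gamma$, according to a single oracle value. The query for that value encodes $(g_3,\dots,g_m)$ and is uniform over $\Omega(n^{d+1})$ strings. It is therefore new with probability $1-o(1)$. Independently, with probability $1/2$, exactly one of the two states is accepting. When all this happens, the test label is a fair coin independent of the predictor's input.

The output is thus $1$ with probability at least $(1/4-o(1))n^{-3/2}$. The gap between the two cases is inverse polynomial in $\lambda$, contradicting Assumption 1. ■

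## 4. Hardness for small random permutation automata

Theorem 1 concerns accurate prediction on large automata. Lemma 2 also gives a result about weak prediction on very small ones.

**THEOREM 2** *There is an absolute constant $c_0>0$ for which the following holds under Assumption 1. Let $n=n(T)$ be computable in time polynomial in $T$, with*
$$n=\omega(\log T/\log\log T)\qquad\text{and}\qquad n\le c_0\log T .$$
*Then for no constant $\eta>0$ does a predictor running in time polynomial in $T$ have error $1/2-\eta$ for targets of length at most $T$ under $\mathcal P_n$.*

The lower bound on $n$ cannot be weakened. If $n=O(\log T/\log\log T)$, there are only $n^{2n}2^n=T^{O(1)}$ automata. Storing the labels seen so far is then a polynomial prediction algorithm under every distribution.

**Proof:** Fix $p=127$, so that $48p\le R$. Let $\Lambda=\operatorname{lcm}(1,\dots,n)=2^{O(n)}$. We use inverse letters freely, and replace them at the end by $a^{\Lambda-1}$ and $b^{\Lambda-1}$.

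Call $(\alpha,\beta)$ *generating* if it generates $A_n$ or $S_n$. A random pair is generating with probability $1-o(1)$ (Dixon, 1969). A *random word* is a product of $2^n$ independent factors, each empty with probability $1/2$ and otherwise uniform in $\{a^{\pm1},b^{\pm1}\}$. A *random conjugate* is a conjugate by a fresh random word.

Every connected Cayley graph of $A_n$ or $S_n$ has diameter at most $\exp((1+o(1))\sqrt{n\ln n})$ (Babai & Seress, 1988). The spectral gap of our lazy walk is at least a constant times the inverse square of the diameter (Diaconis & Saloff-Coste, 1993). On a generating pair, the value of a random word is therefore within total variation distance $\exp(-2^{n/2})$ of uniform on $\langle\alpha,\beta\rangle$. We use only polynomially many in $n$ such words, so this error is negligible below.

*A word of bounded support.* We use prime cycle lengths to restrict the values of a word, in the spirit of Kassabov and Nikolov (2013). Write
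$$n-3=P_1+\dots+P_k,$$
where $k\le4$ and the $P_i$ are distinct primes greater than $\sqrt n$. This is possible by Vinogradov's theorem, which gives $\Omega(N^2/\log^3N)$ representations of a large odd $N$ as a sum of three primes. For $N\sim n$, only $O(n^{3/2})$ of these repeat a prime or use one that is at most $2\sqrt n$. If $n-3$ is even, first subtract a prime in $(\sqrt n,2\sqrt n]$.

Take a random word $z$, and let $z_i$ be a random conjugate of $z^{\Lambda/P_i}$. Put
$$t_0=z^{P_1\cdots P_k},\qquad t_i=[t_{i-1},z_i],\qquad t=t_k .$$
We claim that $t$ moves at most $48$ states in *every* $n$-state permutation automaton. If some $z_i$ is trivial, so is $t$. Otherwise, for each $i$, the permutation $z$ has a cycle of length divisible by $P_i$. These cycles are distinct, since $P_iP_j>n$. Their lengths are exactly the $P_i$, since only three states are left over. Hence $t_0$ moves at most three states, and each commutator at most doubles this number.

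*Trials.* A *trial* consists of such a word $t$ and words $y_1,\dots,y_m$, where now $m=n^8+2$. Each of $y_1,y_2$ is a product of $(p-1)/2$ random conjugates of $t$. Each other $y_j$ is one random conjugate of $t$. Every group $\langle y_1,y_2,y_j\rangle$ moves at most $48p\le R$ states, so Lemma 2 always applies.

The trial *succeeds* on a pair $(\alpha,\beta)$ if $t$ is a 3-cycle and the action of the $y_j$ is standard. On a generating pair this has probability at least $n^{-C}$, for an absolute integer $C$. To see this, note that $z$ has cycle type $(P_1,\dots,P_k,3)$, which is even, with probability at least $n^{-5}$. Then $t_0$ is a 3-cycle and $z_i$ is a $P_i$-cycle. If $t_{i-1}$ is a 3-cycle, its support meets that of $z_i$ in exactly one point with probability at least $n^{-3}$, and then $t_i$ is a 3-cycle too. Finally, $\sigma$ and $\tau$ are products of $(p-1)/2$ three-cycles, and a random conjugate of $t$ equals any given 3-cycle with probability at least $n^{-3}$.

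Take $U=n^{C+3}$ independent trials. On any fixed generating pair, at least $n^2$ of them succeed with probability $1-o(1)$.

*A successful trial identifies the automaton.* We claim that the following holds with probability $1-o(1)$ over the trials:

$(*)$ If a trial succeeds on two generating pairs and gives them the same input $\xi^1$ in Lemma 2, then the pairs are conjugate in $S_n$.

Fix the words $t,y_1,y_2$ of a trial, and two non-conjugate generating pairs on which it succeeds. We first show that for some word $u$, the equation $t^u=(1\,2\,3)$ holds for exactly one of the pairs. Otherwise, some $u$ satisfies it for both, and appending words to this $u$ shows that the same elements of the free group centralize $(1\,2\,3)$ under both pairs. The intersection of the conjugates of this subgroup is the kernel of either action, because $A_n$ and $S_n$ act faithfully and transitively on 3-cycles. Equal kernels give an isomorphism carrying one pair to the other. This isomorphism is conjugation in $S_n$, a contradiction.

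Conjugation by a random word performs a lazy walk on pairs of 3-cycles. The underlying graph is regular and undirected, with at most $n^6$ vertices, so the walk mixes within its component in polynomially many steps. Hence, independently for each $j\ge3$, the bit $\xi^1_{j,(1\,2\,3)}$ differs between the two pairs with probability at least $n^{-6}/2$. All these bits agree with probability at most $\exp(-n^2/2)$. A union bound over $U(n!)^4$ choices proves the claim.

*The reduction.* Put $T=\lambda^{4c}$. For trial $i$, let $W_i$ be the word of Lemma 2 for the circuit $\xi\mapsto F_\kappa(i,\xi)$, with that trial's words substituted for the letters. The argument $(i,\xi)$ has $n^{O(1)}\le\lambda$ bits and is padded with zeros. With fresh random words $u_i$, the target is
$$u_1W_1u_2W_2\cdots u_UW_U .$$
Its length is at most $2^{O(n)}\sqrt T$, which is at most $T$ if $c_0$ is small enough.

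The distinguisher chooses all the random words, and draws training and test automata from $\mathcal P_n$. It computes their labels with Lemma 2 and its oracle, and outputs $1$ if the predictor is correct. This takes time polynomial in $T$. With oracle $F_\kappa$, a predictor of error $1/2-\eta$ makes it output $1$ with probability at least $1/2+\eta$. It remains to show that with a random oracle the probability is at most $1/2+o(1)$.

Fix words satisfying $(*)$, and fix the training automata. They determine $T^{O(1)}$ queries. Each query can arise from a successful trial for at most one conjugacy class of generating pairs, and a class has probability at most $1/n!$. Since $n!=T^{\omega(1)}$, with probability $1-o(1)$ all successful trials on the test automaton make new queries. At a cost of $o(1)$, we may replace the answers to these test queries by fresh coins.

Now fix everything except these coins and the accepting set of the test automaton. Let $\nu$ be the law of its final state, and let $\chi\in\{\pm1\}^n$ describe its accepting set. The predictor does not see the coins, and $\chi$ is uniform and independent of $\nu$. The probability of a correct guess is therefore at most
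$$\tfrac12+\tfrac12\,\mathbb E_\chi\Big|\sum_q\nu(q)\chi(q)\Big|\ \le\ \tfrac12+\tfrac12\|\nu\|_2 .$$
So it suffices to prove $\mathbb E\|\nu\|_2^2=o(1)$.

This expectation is the probability that two runs end in the same state, when they have independent coins and share everything else. Condition on the trials and on a generating test pair with at least $n^2$ successes. The words $u_i$ remain independent random words. An unsuccessful trial applies the same permutation to both runs. Before a successful trial, $u_i$ makes the two states uniform, subject to being equal or unequal. The trial then applies $\gamma$ to exactly one run with probability $1/2$. Up to a negligible error, the probability $x$ of equality becomes
$$x\Big(1-\frac r{2n}\Big)+(1-x)\frac r{2n(n-1)} .$$
This map has fixed point $1/n$, and it multiplies the distance to that point by at most $1-r/(2n)$. After $n^2$ successes we have $x=o(1)$, as required. ■

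## 5. The random DFA results and first-order learnability

Cohen (1998, Theorem 3 and Corollary 1) gives two membership-preserving translations of the dual DFA problem. The first, due to Kietz, turns an automaton into a ground clause listing its transitions and accepting states. It turns a string $s_1\cdots s_T$ into the determinate clause
$$\mathit{dfa}(X_0)\ \text{:-}\ p_{s_1}(X_0,X_1),\dots,p_{s_T}(X_{T-1},X_T),\mathit{acc}(X_T).$$
This clause $\theta$-subsumes the ground clause exactly when the automaton accepts the string. The second translation, due to Cohen and Hirsh, turns both objects into CoreClassic concepts, with one attribute per letter and with subsumption in place of acceptance.

**COROLLARY 1** *Under Assumption 1, determinate non-recursive function-free clauses of arity two are not polynomially predictable from ground clauses, even when the body of each example describes two uniformly random functions and one uniformly random subset of $[n]$. Likewise, CoreClassic with two attributes and one primitive is not polynomially predictable from the translations of uniformly random DFAs. For translations of automata drawn from $\mathcal P_n$, with $n$ as in Theorem 2, neither language can be predicted in polynomial time with constant advantage.*

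**Proof:** Both translations take polynomial time and increase the size of the target only polynomially. Composing either with a predictor would contradict Theorem 1 or Theorem 2. ■

## 6. Conclusions

The hardness of the dual DFA problem does not depend on carefully designed examples. Two random functions and a random labeling suffice, so the adversary need only choose the string. This settles the question left open by Cohen. Hardness also does not depend on large examples: it begins as soon as there are too many automata to tabulate.

The two theorems cover different ranges. Theorem 1 has targets of polynomial length, but it excludes only inverse-polynomial error. Theorem 2 excludes every constant advantage, but its targets are exponentially long in the number of states. We do not know whether strings of polynomial length can be predicted with small constant error under $\mathcal U_n$ or $\mathcal P_n$. Our proofs also use pseudorandom functions, whereas Cohen's reduction needs only that log-depth circuits are hard to predict under some distribution. Whether that weaker hypothesis suffices for random automata is open.
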